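# Blind Removal of Location-Dependent Defocus Blur From a Single Textured Image

Claude

*Autonomous unpublished manuscript*

## Abstract

We study blind image deblurring when the blur changes over location and does not shrink as the resolution grows. The point spread function (psf) is circular, with an unknown analytic radial profile that has a sharp rim. Its radius is an unknown function of location, assumed to be smooth, slowly varying and non-trapping. The scene occupies a known square and consists of an arbitrary image plus a Gaussian texture, which may be arbitrarily faint. We prove that, with probability one, a single blurred image determines the radius function within this class. If the radius is not constant, the blurred image also determines the profile. The scene is then determined up to a finite-dimensional space of smooth functions that would be invisible even if the psf were known. For noisy pixels and compact classes of such blurs, a penalized estimator is consistent. If the profile belongs to a finite-dimensional family, the estimator converges, for almost every scene, at the minimax rate of the problem with known psf. The radius function remains nonparametric. An example shows that without non-trapping there may be no polynomial rate.

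*Keywords:* Blind image deblurring; Blur extent function; Defocus; Identifiability; Nonparametric regression; Rate of convergence.

# 1 Introduction

Few photographs are equally sharp everywhere. The distance to the scene changes across the frame, and so does the quality of the optics. The resulting defocus is commonly described by

$$Z(x)=G_{r,g}f(x)+\varepsilon(x),\qquad G_{r,g}f(x)=\int_{\mathbb R^2} g(u)\,f(x-r(x)u)\,du. \tag{1}$$

Here $f$ is the true image and $\varepsilon$ is noise. The *profile* $g$ is a circularly symmetric density on the unit disc, and the *blur extent* $r(x)$ is the radius of the psf at $x$. In blind image deblurring (BID), $f$ must be estimated although $r$ and $g$ are unknown.

Kang, Mukherjee and Qiu (2018) proposed a BID method based on local pixel clustering, and tested it on model (1). Their method sharpens step edges and comes with no consistency theorem. They asked for methods that adapt to the local blur extent, and for methods that also restore roofs, valleys and peaks. Behind both requests is a more basic question: can one observed function of two variables determine two unknown ones, $f$ and $r$, together with $g$?

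Earlier work answers this question in other settings. For location-invariant blur, the zeros of the spectrum reveal the defocus radius (Cannon, 1976), and irreducibility of Fourier transforms leads to generic uniqueness (Lane and Bates, 1987). Both arguments need a convolution. Hall and Qiu (2007) estimated a nonparametric invariant psf from a known test pattern. Jump regression methods allow the psf to vary (Qiu and Kang, 2015; Kang, 2020), but as far as we know their consistency results let the blur extent tend to zero. Favaro, Mennucci and Soatto (2003) studied what is observable when the focus setting can be changed. Practical single-image methods treat the blur as locally constant or learn it from examples (e.g., Levin et al., 2007; Nguyen et al., 2026). Webber and Quinto (2026) gave a microlocal analysis of integrals over spheres whose radius varies smoothly but is known. We know of no earlier theorem that recovers both the image and a nonparametric blur extent of fixed size from one exposure.

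This paper proves such a theorem for textured scenes in a known frame, analytic profiles with a sharp rim, and smooth non-trapping blur extents. It rests on the following observation. *A fine oscillation of the scene at a point is recorded twice, by two blur discs that touch there.* Touching discs link up into chains, and a chain with $k$ contact points in the scene has $k+1$ discs. Each chain that leaves the scene therefore imposes a linear constraint on the blurred image, whatever $f$ is. We show that these constraints determine $r$, and that a textured scene almost surely violates the constraints of all wrong blurs at once. When touching discs have different radii, the constraints determine $g$ as well. In this respect location dependence is a source of information.

Three ingredients have precedents. Favaro and Soatto (2005) tested a candidate blur with an operator that annihilates its range. Stefanov and Uhlmann (2013) followed cancelling singularities along chains in radar imaging, where the operator is known. Playing small-ball probabilities against metric entropy is a standard prevalence argument (Hunt and Kaloshin, 1999).

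Section 2 gives the conditions, the estimator and the two main theorems. Section 3 contains examples and lower bounds, and Section 4 discusses limitations. All proofs are in the appendix.

# 2 Methodology

Subsection 2.1 specifies the model. Subsection 2.2 treats noiseless data, and Subsection 2.3 treats noisy pixels.

## 2.1 Model and Conditions

The scene occupies $\Omega=(-1/2,1/2)^2$ and is zero elsewhere. Let $\|\cdot\|_a$ be the norm of the Sobolev space $H^a(\mathbb R^2)$, and let $H^a_\Omega$ be the subspace of elements supported in $\overline\Omega$. Primes label competing objects and never denote derivatives.

**(C1)** $r\in C^\infty(\mathbb R^2)$ has bounded derivatives of every order, $\inf r>0$, $r\le 1/6$ and $|\nabla r|\le 1/5$.

**(C2)** $g(u)=w(|u|)\mathbf 1(|u|\le1)$ is a probability density, $w$ is real analytic on $[0,1]$, and $w$ vanishes at $1$ to order $\mu\in\{0,1\}$. We put $\nu=\mu+3/2$.

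The uniform disc and the truncated Gaussian have $\mu=0$. The Epanechnikov profile and the cone $w(t)=3(1-t)/\pi$ used by Kang et al. (2018) have $\mu=1$.

A *chain* for $r$ is a sequence of points $x_j$ and unit vectors $\theta_j$, $j\in\mathbb Z$, such that

$$x_{j+1}=x_j+\{r(x_j)+r(x_{j+1})\}\theta_j,\qquad \theta_j+\nabla r(x_j)\in(0,\infty)\cdot\{\theta_{j-1}-\nabla r(x_j)\}. \tag{2}$$

The first relation says that consecutive discs $B(x_j,r(x_j))$ touch. The second says how the chain bends. For constant $r$, chains are straight.

**(C3)** $r$ is *non-trapping*: for every $R$ there is an $N$ such that no chain has $|x_0|\le R$ and $|x_j|\le R$ with $|j|\ge N$.

We call $(r,g)$ *admissible* if (C1)–(C3) hold. Section 3 gives a simple sufficient condition for (C3).

**(C4)** $f$ is a Gaussian random element of $H^0_\Omega$, with any mean, whose Cameron–Martin space contains $H^q_\Omega$ for some $q\ge0$.

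For example, $f$ may be any fixed square-integrable image plus any positive multiple of a Matérn field restricted to $\Omega$. No edges are required. The law of $f$ only specifies the meaning of "almost every image", and the estimator does not use it.

Some exceptional images are unavoidable. The image $f=0$ carries no information on the blur. Also, invariant blurs commute, so an image that is itself blurred can have two explanations.

## 2.2 Identifiability

The blurred image vanishes outside

$$\Omega_r=\{x:\operatorname{dist}(x,\Omega)<r(x)\},$$

so only the values of $r$ on $\Omega_r$ matter. The space

$$\mathcal K=\{v\in H^0_\Omega: G_{r,g}v=0\}$$

is invisible even when the psf is known. For admissible $(r,g)$ it is finite-dimensional and consists of $C^\infty$ functions (Lemma 3). Proposition 1 gives cases where $\mathcal K=\{0\}$.

**Theorem 1.** *Let $(r,g)$ be admissible and let $f$ satisfy (C4). With probability one, the following holds simultaneously for all admissible $(r',g')$ and all $f'\in H^0_\Omega$ such that $G_{r',g'}f'=G_{r,g}f$.*

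1. *$r'=r$ on $\Omega_r$.*
2. *If $r$ is not constant on $\Omega_r$, then $g'=g$.*
3. *If $g'=g$, then $f'-f\in\mathcal K$.*

The competing image $f'$ need not be textured, and the competing blur need not be close to the true one. Since $\mathcal K\subset C^\infty$, part 3 determines all step edges, roofs, valleys and other singularities of $f$ exactly.

## 2.3 Proposed BID Method

Let $x_{ij}=(-1+2i/n,\,-1+2j/n)$ be the pixels of $D=[-1,1]^2$. We observe

$$Z_{ij}=G_{r,g}f(x_{ij})+\varepsilon_{ij},\qquad i,j=1,\dots,n,$$

where the errors are i.i.d., independent of $f$, with mean $0$ and variance $\sigma^2<\infty$.

Fix $s>0$. Let $\mathcal R$ be a compact subset of $C^\infty(\mathbb R^2)$ whose members satisfy (C1) and (C3). Let $\mathcal G$ be a set of profiles satisfying (C2) with a common $\mu$, whose radial parts form a compact subset of $C^\infty[0,1]$. Put $\delta_n=n^{-(s+\nu)/(s+\nu+1)}$.

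**Penalized Deblurring Procedure**

1. Fit to the $Z_{ij}$, by least squares, a trigonometric polynomial $\widehat h$ on $D$ of degree $\lfloor n^{1/(s+\nu+1)}\rfloor$ in each variable.
2. Choose $(\widehat r,\widehat g,\widehat f)\in\mathcal R\times\mathcal G\times H^s_\Omega$ to minimize, to within $\delta_n$,

$$\|\widehat h-G_{r',g'}f'\|_{L^2(D)}+\delta_n\|f'\|_s. \tag{3}$$

A measurable choice can be made from a countable dense set. We measure the errors by

$$d(f',f)=\min_{v\in\mathcal K}\|f'-f-v\|_0,\qquad \tau(r',g')=\sup_{\Omega_r}|r'-r|+\|g'-g\|_\infty .$$

**Theorem 2.** *Let $(r,g)\in\mathcal R\times\mathcal G$. Let $f$ satisfy (C4) and belong to $H^s_\Omega$ almost surely. Assume that $r$ is not constant on $\Omega_r$, or that $\mathcal G=\{g\}$. Then the following holds conditionally on $f$, for almost every $f$.*

1. *$d(\widehat f,f)$ and $\tau(\widehat r,\widehat g)$ tend to zero in probability.*
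2. *If $\mathcal G$ spans a finite-dimensional space, then for every $\epsilon>0$,*

$$d(\widehat f,f)=O_P\big(n^{-s/(s+\nu+1)}\big),\qquad \tau(\widehat r,\widehat g)=O_P\big(\delta_n^{1-\epsilon}\big).$$

Part 2 covers, for instance, unknown polynomial profiles of bounded degree. The constants depend on $f$. Images with step edges are covered for every $s<1/2$.

# 3 Examples and Lower Bounds

## 3.1 Blur Extents That Satisfy the Conditions

Consider the condition

$$\inf_x\{r(x)-x\cdot\nabla r(x)\}>0. \tag{4}$$

This is the Herglotz condition of travel-time tomography (see de Hoop and Ilmavirta, 2017), with $r$ in place of the wave speed.

**Proposition 1.** *Conditions (C1) and (4) imply (C3). If in addition $g$ is the uniform or the Epanechnikov profile, then $\mathcal K=\{0\}$.*

Thus $\mathcal R$ can be the set of all $r$ satisfying (C1), $r\ge c_0$, $r-x\cdot\nabla r\ge c_0$ and $\|r\|_{C^k}\le B_k$ for all $k$. Here $c_0>0$ and the sequence $B_k$ are arbitrary.

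It suffices to check (C1) and (4) on a closed disc centered at the origin whose interior contains $\overline{\Omega_r}$. To see this, replace $r(x)$ by $r(\phi(|x|)x/|x|)$. Take $\phi$ smooth, concave, nondecreasing, equal to the identity almost up to the radius of the disc, and eventually a constant below that radius. The slope does not increase, and the new value of $r-x\cdot\nabla r$ is a convex combination of old values of $r$ and $r-x\cdot\nabla r$.

Every positive concave function on the disc satisfies (4) there. In centered coordinates, Kang et al. (2018) used the extents $0.03(1-|x|^2)$, $0.03(x_1+1/2)$ and $0.02$. On the disc of radius $0.8$, the first and third satisfy our conditions. The second vanishes at the left border, and satisfies them once $0.01$ is added.

## 3.2 Comparison With Non-Blind Deblurring

The next result applies to all estimators, including those that are given the psf.

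**Proposition 2.** *Let the errors be normal with $\sigma>0$, and let $s>0$.*

1. *Let $(r,g)$ be admissible. No estimator has $d(\widehat f,f)=o_P(n^{-s/(s+\nu+1)})$ uniformly over the unit ball of $H^s_\Omega$. Moreover, under some law on $H^s_\Omega$ satisfying (C4), every estimator has $d(\widehat f,f)\ge c\,n^{-s/(s+\nu+1)}/\log n$ with probability tending to one.*
2. *Let $g$ be uniform. There are an $r$ satisfying (C1), a law on $H^s_\Omega$ satisfying (C4), and a $c>0$ with the following property. For every estimator and every fixed finite-dimensional space, the $L^2$ distance from $\widehat f-f$ to that space exceeds $c(\log n)^{-s-1}$ with probability at least $1/2$, for infinitely many $n$.*

Part 1 shows that the image rate in Theorem 2 is that of the non-blind problem. Part 2 shows that (C3) cannot simply be dropped. The extent in part 2 grows roughly quadratically away from the center, as it does for a lens with field curvature.

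# 4 Concluding Remarks

Under (C1)–(C4), a location-dependent blur of fixed size can be learned from the one image that it degrades. With a finite-dimensional family of profiles, not knowing the blur costs nothing in the rate for almost every image.

The results have several limits. They do not cover motion blur, psfs without a sharp rim, or discontinuous blur extents. Competing blurs must also be non-trapping. The known frame and the texture are both used in the proof. For the cone and other general profiles we have shown that $\mathcal K$ is finite-dimensional, but not that it is zero. Finally, (3) is a nonconvex problem, and we offer no fast algorithm or numerical study.

# Appendix

# A Fourier Integral Representation of the Blur

Functions may now be complex valued. An operator has *order* $k$ if it is properly supported and maps compactly supported elements of $H^a$ continuously into $H^{a-k}$ for every $a$. The sign $\equiv$ means equality up to a smoothing operator.

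By an FIO we mean a properly supported classical Fourier integral operator associated with a homogeneous canonical transformation of $\mathbb R^2\times(\mathbb R^2\setminus0)$. We use the following standard facts (Hörmander, 1985, Sections 25.2–25.3).

- An FIO with amplitude of order $k$ has order $k$. For uniformly nondegenerate phases, its Sobolev bounds depend on finitely many derivatives of the phase and amplitude.
- Products and adjoints are FIOs associated with the composite and inverse transformations, and principal symbols multiply. An FIO associated with the identity is a pseudodifferential operator (ΨDO).
- An elliptic FIO has an FIO inverse up to $\equiv$, called a parametrix.
- For $\psi\in C_c^\infty$, the operator $\psi T\psi$ is smoothing if the transformation of $T$ sends no point over $\operatorname{supp}\psi$ to a point over $\operatorname{supp}\psi$.

Call $\gamma(u)=w(|u|)\mathbf 1(|u|\le1)$ a *signed profile* if $w\not\equiv0$ is real analytic on $[0,1]$. Near $1$, write $w(t)=\beta(1-t)^m/m!+\cdots$ with $\beta\neq0$. Let $l$ be the smallest odd exponent in the Taylor series of $w$ at $0$, with $l=\infty$ if there is none.

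Separate the origin from the rim by a partition of unity. Stationary phase at the rim and the Fourier transform of $|u|^l$ give the classical expansion

$$\widehat\gamma(\xi)=e^{it}a_+(t)+e^{-it}a_-(t)+a_0(t),\qquad t=|\xi|\ge1. \tag{5}$$

The $a_\pm$ are classical symbols with leading terms $\sqrt{2\pi}\,\beta(\pm it)^{-m-3/2}$. The symbol $a_0$ is elliptic of order $-l-2$, or rapidly decreasing if $l=\infty$. Define the *degree*

$$\nu(\gamma)=\min(m+3/2,\;l+2).$$

The two entries differ by at least $1/2$. Under (C2), $\nu(g)=\nu$.

Since $G_{r,\gamma}v(x)=(2\pi)^{-2}\int e^{ix\cdot\xi}\,\widehat\gamma(r(x)\xi)\,\widehat v(\xi)\,d\xi$, we obtain

$$G_{r,\gamma}=E^\gamma_++E^\gamma_-+E^\gamma_0. \tag{6}$$

Here $E_0^\gamma$ is a ΨDO of order $-l-2$. The $E^\gamma_\pm$ are elliptic FIOs of order $-m-3/2$ with phases $x\cdot\xi\pm r(x)|\xi|$. With $\theta=\xi/|\xi|$, their transformations are

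$$\chi_\pm(y,\xi)=\big(x_\pm,\ \xi\pm|\xi|\nabla r(x_\pm)\big),\quad\text{where } x_\pm=x_\pm(y,\theta)\text{ solves } y=x_\pm\pm r(x_\pm)\theta .$$

These are global diffeomorphisms because $|\nabla r|\le1/5$. The points $x_\pm$ are the centers of two blur discs that touch at $y$. For $\gamma=g$ we drop the superscript and write $G=G_{r,g}$. Then $E_0$ has order $-\nu-1/2$.

A *ray* is a point of $\mathbb R^2\times(\mathbb R^2\setminus0)$ taken up to positive scaling of the second component. Put $\Phi=\chi_-\circ\chi_+^{-1}$. The orbits of $\Phi$ on rays are exactly the chains (2), the $j$th ray being that of $(x_j,\theta_j+\nabla r(x_j))$. Under (C3), no ray is periodic.

Finally, let $G^{(j)}_{r,\gamma}v(x)$ be the $j$th derivative of $t\mapsto\int\gamma(u)v(x-tu)\,du$ at $t=r(x)$. If $\mathcal G$ has finite-dimensional span, differentiating (5) gives

$$\|G^{(j)}_{r',\gamma}v\|_{a+\nu-j}\le C_a\|\gamma\|_\infty\|v\|_a,\qquad v\in H^a_\Omega,\quad j=0,1,2, \tag{7}$$

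uniformly for $r'$ in the convex hull of $\mathcal R$ and $\gamma$ in the span of $\mathcal G$.

# B Technical Details

The positive constants $c$ and $C$ may change from line to line. We use the following entropy bound (Kolmogorov and Tikhomirov, 1961). On a disc or an interval, the unit ball of $C^K$ has a sup-norm $t$-net with at most $\exp(Ct^{-2/K})$ elements, for $0<t<1$. A net for a subset can be chosen inside that subset, at the cost of doubling $t$.

**Lemma 1.** *Let $r$ and $r'$ satisfy (C1), and put $\eta=\sup_{\Omega_r}|r'-r|$.*

*(a) $\Omega_r$ lies in the unit disc and is star-shaped about every point of $B(0,1/4)$. The set $\Omega_{r'}$ lies within distance $2\eta$ of $\Omega_r$, and it equals $\Omega_r$ if $\eta=0$.*

*(b) For every continuous $\rho$,*
$$\sup_{\Omega_r}|\rho|\le C\max_{(y,\theta)\in\overline\Omega\times S^1}|\rho(x_+)+\rho(x_-)|.$$

*(c) If $r$ is not constant on $\Omega_r$, then $r(x_+)\ne r(x_-)$ for some $(y,\theta)\in\Omega\times S^1$.*

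*Proof.* (a) The first claim follows from $r\le1/6$. Write $d_\Omega=\operatorname{dist}(\cdot,\Omega)$. For $x\notin\overline\Omega$ and $|z|<1/4$,
$$\nabla d_\Omega(x)\cdot(x-z)\ge d_\Omega(x)+1/4,\qquad |x-z|\le d_\Omega(x)+1.$$
So $d_\Omega$ decreases at rate at least $1/4>1/5$ as $x$ moves toward $z$, until $x$ reaches $\overline\Omega$. This proves that $\Omega_r$ is star-shaped.

If $x\in\Omega_{r'}\setminus\Omega_r$, move toward the nearest point of $\overline\Omega$ until a point $z\in\partial\Omega_r$ is reached. With $t=|x-z|$,
$$t+r(z)=d_\Omega(x)<r'(x)\le r(z)+\eta+t/5.$$
Thus $t<5\eta/4$, which gives the last two claims.

(b) Call two points *neighbors* if their discs touch externally at a point of $\overline\Omega$. Every disc has exactly one touching disc in each direction.

A point of $\Omega_r\setminus\overline\Omega$ has a neighbor in $\overline\Omega$. Indeed, the half-line from it through its nearest point of $\overline\Omega$ stays in the square for a length of at least $1$. From a point of $\overline\Omega$, steps toward the origin have lengths in $[2\inf r,1/3]$. A bounded number of them therefore leads to a point $z_1$ with $|z_1|\le1/6$.

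Fix a disc touching that of $z_1$, and move a second such disc from the same position to the opposite one. At some position the two touch each other. Their centers $z_2,z_3$ lie within $1/2$ of the origin, so $z_1,z_2,z_3$ are mutual neighbors. Now
$$2\rho(z_1)=\{\rho(z_1)+\rho(z_2)\}+\{\rho(z_1)+\rho(z_3)\}-\{\rho(z_2)+\rho(z_3)\}.$$
This bounds $|\rho(z_1)|$. Going back along the path proves (b).

(c) Suppose that equality always holds, and let $x\in\Omega_r$. There is an open arc of $\theta$ with $x+r(x)\theta\in\Omega$. For such a $\theta$, let $z$ be the neighbor of $x$ in that direction. The neighbors of $z$ near $x$ all have radius $r(z)$. They therefore fill an arc of a circle centered at $z$, on which $r$ is constant. Hence $\nabla r(x)$ is parallel to $\theta$. Varying $\theta$ gives $\nabla r(x)=0$, and $\Omega_r$ is connected. □

The next lemma says that the chains determine the blur extent.

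**Lemma 2.** *Let $r$ satisfy (C1), let $r'$ satisfy (C1) and (C3), and let $\Omega_r\subset\overline{\Omega_{r'}}$. Suppose that for every $(y,\theta)\in\overline\Omega\times S^1$ the rays $\chi_\pm(y,\theta)$, defined by $r$, lie on one orbit of the map $\Phi'$ defined by $r'$. Then $r'=r$ on $\Omega_r$.*

*Proof.* As rays, $\chi_-(y,\theta)=(\Phi')^{j}\chi_+(y,\theta)$ for some integer $j$. By (C3), $j$ is unique and bounded. Its level sets are closed and $\overline\Omega\times S^1$ is connected, so $j$ is constant. Also $j\ne0$, because $x_+\neq x_-$.

Suppose that $|j|\ge2$. Take $y^*=(1/2,0)$ and $\theta^*=(1,0)$, and put
$$x_0=x_+(y^*,\theta^*),\qquad z=x_-(y^*,\theta^*),\qquad F(x)=|x-x_0|-r(x).$$
The $r$-disc at $x_0$ lies in $\overline\Omega$. Thus every ray over $x_0$ has the form $\chi_+(y,\theta)$ with $y\in\overline\Omega$, and

$$F(x_j)=r(x_0)\quad\text{for every } r'\text{-chain starting at }x_0. \tag{8}$$

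A chain read backward is again a chain, so we may take $j\ge2$ in (8).

Now maximize $F(x_j)$ over all $x_1,\dots,x_j$ subject to
$$|x_{i+1}-x_i|\le r'(x_i)+r'(x_{i+1}),\qquad 0\le i<j.$$
We claim that the maximum exceeds $r(x_0)$. Let $\ell=|z-x_0|=r(z)+r(x_0)$, so that $\ell\le2r(z)+\ell/5$. Since $z\in\partial\Omega_r\subset\overline{\Omega_{r'}}$,
$$r'(z)\ge d_\Omega(z)=r(z)\ge0.4\ell.$$
Hence $r'\ge0.3\ell$ at the midpoint of $[x_0,z]$, and $r'(x_0)\ge0.2\ell$. Let $x_1$ be that midpoint and let $x_2=\dots=x_j=z+t\theta^*$. For small $t>0$ this sequence is feasible, and $F(x_j)\ge r(x_0)+4t/5$. This proves the claim.

At a maximizer we therefore have $x_j\ne x_0$ and $\nabla F(x_j)\ne0$. The Fritz John conditions give multipliers $\alpha,\alpha_0,\dots,\alpha_{j-1}\ge0$, not all zero and vanishing for inactive constraints, such that
$$\alpha\nabla F(x_j)=\alpha_{j-1}\{\theta_{j-1}-\nabla r'(x_j)\},$$
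$$\alpha_i\{\theta_i+\nabla r'(x_i)\}=\alpha_{i-1}\{\theta_{i-1}-\nabla r'(x_i)\},\qquad 1\le i<j.$$
Here $\theta_i$ is the direction of $x_{i+1}-x_i$ if that constraint is active, and is any unit vector otherwise. All the vectors in braces are nonzero, so if one multiplier vanished, all would. Thus all constraints are active and (2) holds. The maximizer is then part of an $r'$-chain, which contradicts (8).

So $|j|=1$, and $r'(x_+)+r'(x_-)=|x_+-x_-|=r(x_+)+r(x_-)$. Apply Lemma 1(b) to $r'-r$. □

Let $(r,g)$ be admissible. Let $Q$ be a parametrix of $E_+$, and put $U=-E_-Q$. This is an elliptic FIO of order $0$ associated with $\Phi$. Its negative powers are defined using a parametrix. Fix $\psi\in C_c^\infty(B(0,3))$ equal to $1$ on $B(0,2)$. Take $N$ from (C3) with $R=4$, and set

$$\mathcal N_0=\psi\sum_{j=-N}^{N-1}U^j .$$

**Lemma 3.** *(a) The operator $\mathcal N_0(E_++E_-)\psi$ is smoothing. For every $M$ there is an operator $\mathcal N$ with compactly supported kernel such that $\mathcal N-\mathcal N_0$ has order $-1/2$ and $\|\mathcal NGv\|_{2M}\le C\|v\|_0$ for $v\in H^0_\Omega$.*

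*(b) The space $\mathcal K$ is finite-dimensional and contained in $C^\infty$. Let $v^\perp$ be $v$ minus its $L^2$ projection onto $\mathcal K$. Then $\|v^\perp\|_a\le C_a\|Gv\|_{a+\nu}$ for every real $a$ and $v\in H^a_\Omega$.*

*Proof.* Since $E_++E_-\equiv(I-U)E_+$, the sum telescopes:
$$\mathcal N_0(E_++E_-)\psi\equiv\psi(U^{-N}-U^N)E_+\psi\equiv0.$$
The last step uses (C3). Consequently $T=\mathcal N_0G\psi$ has order $-\nu-1/2$.

In the same way, $L=\psi Q\sum_{j=0}^{N-1}U^j$ has order $\nu$ and satisfies $L(E_++E_-)\psi\equiv\psi^2$. Hence there is an operator $S$ of order $-1/2$ such that

$$v=LGv+Sv\qquad\text{for all }v\text{ supported in }\overline\Omega. \tag{9}$$

Substituting (9) into itself gives $v=\sum_{i<k}S^iLGv+S^kv$. Put $\mathcal N=\mathcal N_0-T\sum_{i<k}S^iL$. Then $\mathcal NGv=TS^kv$, and (a) follows for large $k$.

By (9), a distribution supported in $\overline\Omega$ and annihilated by $G$ satisfies $v=Sv$. It is therefore smooth, and Rellich's theorem gives $\dim\mathcal K<\infty$. Also, (9) gives
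$$\|v\|_a\le C\|Gv\|_{a+\nu}+C\|v\|_{a-1/2}.$$
If the inequality in (b) failed, there would be $v_k=v_k^\perp$ with $\|v_k\|_a=1$ and $\|Gv_k\|_{a+\nu}\to0$. A subsequence converges in $H^{a-1/2}$, and hence in $H^a$ by the last display. Its limit is a nonzero element of $\mathcal K$ orthogonal to $\mathcal K$, which is impossible. □

Let $\Pi_\lambda$ be the Fourier projection onto $\lambda^{1/2}\le|\xi|\le\lambda^2$. The *test seminorm* of $(r,g)$ is
$$p_\lambda(h)=\|\Pi_\lambda\mathcal Nh\|_0.$$
It depends on $M$, as do the constants below. For $a\ge0$ and $v\in H^0_\Omega$,

$$p_\lambda(h)\le C_a\lambda^{-a/2}\|h\|_a,\qquad p_\lambda(h)\le C\lambda^2\|h\|_{-1},\qquad p_\lambda(Gv)\le C\lambda^{-M}\|v\|_0. \tag{10}$$

Fix a nonzero $\varphi\in C_c^\infty(B(0,1))$. For $(y,\theta)\in\overline\Omega\times S^1$ and large $\lambda$, choose $\lceil\lambda^{1/4}\rceil$ disjoint discs $B(z_k,\lambda^{-1/2})$ inside $\Omega\cap B(y,\lambda^{-1/4})$. The *packet space* $V_\lambda(y,\theta)$ is the complex span of the functions
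$$z\mapsto e^{i\lambda\theta\cdot z}\varphi(\lambda^{1/2}(z-z_k)).$$

**Lemma 4.** *The following hold for large $\lambda$ and all $v\in V_\lambda(y,\theta)$.*

*(a) $\|v\|_a\le C_a\lambda^a\|v\|_0$ for every real $a$. If $B$ is a ΨDO of order $k$ with principal symbol $b$, then*
$$\|Bv-\lambda^kb(y,\theta)v\|_a\le C\lambda^{a+k-1/4}\|v\|_0 .$$
*Here $C$ is bounded by a seminorm of the symbol of $B$, uniformly in $(y,\theta)$.*

*(b) Let $T$ be a finite sum of FIOs $T_i$ of order $k$, with transformations $\kappa_i$, plus an operator of order $k-1/2$. Suppose that $T_0$ is elliptic at $(y,\theta)$, and that the ray $\kappa_0(y,\theta)$ differs from $\kappa_i(y,\theta)$ for all $i\neq0$. Then $\|\Pi_\lambda Tv\|_0\ge c\lambda^k\|v\|_0$, locally uniformly in $(y,\theta)$.*

*Proof.* (a) Disjointness of the supports gives
$$\int|\xi-\lambda\theta|^{2j}|\widehat v(\xi)|^2d\xi\le C_j\lambda^{j}\|v\|_0^2\qquad\text{for every integer } j\ge0.$$
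This proves the first bound. Applied to $(z-y)v(z)$, the same argument gives $\|(z-y)v\|_a\le C\lambda^{a-1/4}\|v\|_0$.

Write $b(z,\xi)=b(y,\xi)+(z-y)\cdot\widetilde b(z,\xi)$. In the second term, move the factor $z-y$ onto $v$. The commutator has order $k-1$, as does the nonprincipal part of $B$, so all these terms are within the stated error. By the last display, replacing the multiplier $b(y,\xi)$ by $b(y,\lambda\theta)$ costs $O(\lambda^{a+k-1/2})\|v\|_0$.

(b) Take a ΨDO $A$ of order $0$ whose principal symbol is $1$ near the ray $\kappa_0(y,\theta)$ and $0$ near the others. Each $T_i^*A^*AT_i$ is a ΨDO of order $2k$. Near $(y,\theta)$, its principal symbol is positive for $i=0$ and zero otherwise. By (a),
$$\|AT_0v\|_0\ge c\lambda^k\|v\|_0,\qquad \|AT_iv\|_0\le C\lambda^{k-1/8}\|v\|_0\quad(i\ne0).$$
Hence $\|Tv\|_0\ge c\lambda^k\|v\|_0$. Finally,
$$\|(I-\Pi_\lambda)Tv\|_0\le C\lambda^{1/2}\|Tv\|_{-1}+C\lambda^{-2}\|Tv\|_1\le C\lambda^{k-1/2}\|v\|_0 .\qquad\square$$

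**Lemma 5.** *Let $p_\lambda$ be a test seminorm of an admissible pair $(r,g)$. The following hold for large $\lambda$ and all $v\in V_\lambda(y,\theta)$.*

*(a) Let $(\widetilde r,\widetilde g)$ be admissible, and suppose that its rays $\widetilde\chi_\pm(y,\theta)$ lie on different orbits of $\Phi$. Then $p_\lambda(G_{\widetilde r,\widetilde g}v)\ge c\lambda^{-5/2}\|v\|_0$.*

*(b) Let $r$ be nonconstant on $\Omega_r$, and let $\gamma$ be a signed profile with $\nu(\gamma)\ne\nu$. For $(y,\theta)$ as in Lemma 1(c), $p_\lambda(G_{r,\gamma}v)\ge c\lambda^{-\nu(\gamma)}\|v\|_0$.*

*(c) There is a $K_0$, independent of $M$, such that uniformly in $(y,\theta)$ and $\rho\in C_c^\infty(B(0,2))$,*
$$p_\lambda(\rho\,G^{(1)}_{r,g}v)\ge\lambda^{1-\nu}\big\{c|\rho(x_+)+\rho(x_-)|-C\lambda^{-1/4}\|\rho\|_{C^{K_0}}\big\}\|v\|_0 .$$

*Proof.* (a) Up to terms whose order is lower by at least $1/2$, $\mathcal NG_{\widetilde r,\widetilde g}$ is the sum of the FIOs $\psi U^j\widetilde E_\pm$. The ray $\widetilde\chi_+(y,\theta)$ differs from $\Phi^j\widetilde\chi_+(y,\theta)$ for $j\neq0$, since no ray is periodic. It differs from every $\Phi^j\widetilde\chi_-(y,\theta)$ by assumption. Apply Lemma 4(b) with $T_0=\psi\widetilde E_+$, whose order is at least $-5/2$.

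For the other two parts, note that Lemma 4(b) and compactness give $p_\lambda(E_+v)\ge c\lambda^{-\nu}\|v\|_0$ uniformly in $(y,\theta)$. Lemma 3(a) gives $p_\lambda(E_+v+E_-v)\le C\lambda^{-\nu-1/2}\|v\|_0$. So for all complex numbers $b_\pm$,

$$p_\lambda(b_+E_+v+b_-E_-v)\ge\lambda^{-\nu}\{c|b_+-b_-|-C\lambda^{-1/2}|b_-|\}\|v\|_0. \tag{11}$$

(b) If $\nu(\gamma)=l+2$, the leading term of (6) is the elliptic ΨDO $E_0^\gamma$. Apply Lemma 4(b) to the operators $\psi U^jE_0^\gamma$.

Otherwise $\nu(\gamma)=m+3/2$, and $k=m-\mu\ne0$. By (5), $E_\pm^\gamma\equiv E_\pm B_\pm$, where $B_\pm$ is a ΨDO with principal symbol
$$\beta_0\{\pm i\,r(x_\pm)|\xi|\}^{-k},\qquad\beta_0\ne0.$$
Let $b_\pm$ be the values of these symbols at $(y,\theta)$. Lemma 4(a) gives, in $L^2$,
$$G_{r,\gamma}v=\lambda^{-k}(b_+E_+v+b_-E_-v)+O(\lambda^{-\nu(\gamma)-1/4}\|v\|_0).$$
Since $r(x_+)\ne r(x_-)$, we have $|b_+|\ne|b_-|$. Now use (11).

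(c) Differentiating (5) shows that $\rho G^{(1)}_{r,g}$ equals $E_+B_++E_-B_-$ plus an operator of order $-\nu$. Now $B_\pm$ has principal symbol $\pm i|\xi|\rho(x_\pm)$. The finitely many symbol seminorms and remainder norms that we need are bounded by $C\|\rho\|_{C^{K_0}}$ for some $K_0$. Use Lemma 4(a) and (11), with $b_+-b_-=i\{\rho(x_+)+\rho(x_-)\}$. □

**Lemma 6.** *Assume (C4) and fix $b>0$. For each large integer $\lambda$, let $\mathcal P_\lambda$ be a nonrandom set of at most $\exp(C\lambda^{1/8})$ continuous seminorms on $H^0_\Omega$. Suppose that each $p\in\mathcal P_\lambda$ satisfies $p(v)\ge\lambda^{-b}\|v\|_0$ on some $V_\lambda(y,\theta)$. Then, almost surely, for all large $\lambda$,*
$$p(f)\ge\lambda^{-b-q-1}\qquad\text{for every }p\in\mathcal P_\lambda.$$

*Proof.* Let $\widetilde f$ be an independent copy of $f$, and put $F=f+i\widetilde f$. Denote the Cameron–Martin norm of $F$ by $|\cdot|_*$. The closed graph theorem gives $|v|_*\le C\|v\|_q$ on $H^q_\Omega$. On the packet space $V$ belonging to $p$, we therefore have $p(v)\ge c\lambda^{-b-q}|v|_*$.

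Write $F=F_1+F_2$, where $F_1$ is a standard Gaussian vector in $(V,|\cdot|_*)$ and is independent of $F_2$. Put $t=\lambda^{-b-q-1}$. Given $F_2$, the values of $F_1$ for which $p(F)\le2t$ form a set of diameter at most $C/\lambda$. The real dimension of $V$ is at least $2\lambda^{1/4}$, so
$$P\{p(f)\le t\}^2\le P\{p(F)\le2t\}\le(C/\lambda)^{2\lambda^{1/4}}.$$
A union bound and the Borel–Cantelli lemma finish the proof. □

***Proof of Theorem 1.*** Let $b$ be a positive integer, and write $G'=G_{r',g'}$. Call an admissible pair $(r',g')$ *$b$-separated at $\lambda$* if some seminorm $p$ on $L^2$ and some packet space $V=V_\lambda(y,\theta)$ satisfy

$$p(h)\le\lambda\|h\|_0,\qquad p(G'u)\le\lambda^{-b-q-2}\|u\|_0,\qquad p(Gv)\ge\lambda^{-b}\|v\|_0 \tag{12}$$

for all $h\in L^2$, $u\in H^0_\Omega$ and $v\in V$. Call the pair *separated* if this holds for some $b$ and all large $\lambda$. These notions do not involve $f$.

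*Step 1. Almost surely, $Gf$ lies outside the range of every separated pair.*

Fix integers $b$ and $B$, and an integer $K\ge32(b+q+3)$. Consider the pairs that are $b$-separated at $\lambda$ and satisfy
$$\|r'\|_{C^K}+\|w'\|_{C^K}+1/\inf r'\le B,$$
where $w'$ is the radial part of $g'$. For two such pairs, comparing the integral kernels in Hilbert–Schmidt norm gives
$$\|G'-G''\|_{H^0_\Omega\to L^2}\le C\Big(\sup_{|x|\le1}|r'-r''|+\|w'-w''\|_\infty\Big)^{1/2}.$$
These pairs therefore contain a $\lambda^{-b-q-3}$-net in operator norm with at most $\exp(C\lambda^{1/8})$ members. Apply Lemma 6 to the seminorms $p(G\,\cdot)$ of the members.

Suppose that $G'f'=Gf$, where $(r',g')$ obeys the bound $B$ and is $b$-separated at all large $\lambda$. Let $G''$ be a nearest member of the net, with seminorm $p$. Then
$$\lambda^{-b-q-1}\le p(Gf)\le p(G''f')+\lambda\|(G'-G'')f'\|_0\le2\lambda^{-b-q-2}\|f'\|_0.$$
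This is false for large $\lambda$. There are countably many choices of $(b,B)$, so Step 1 follows.

*Step 2. The blur extent.*

For $x\in\Omega_r$, the functional $v\mapsto Gv(x)$ is continuous on $H^0_\Omega$ and is nonzero on $C_c^\infty(\Omega)$. So $Gf(x)$ is a nondegenerate normal variable, and almost surely $Gf\ne0$ at every rational point of $\Omega_r$. Blurred images are continuous, and $G'f'$ vanishes off $\Omega_{r'}$. Hence $G'f'=Gf$ implies $\Omega_r\subset\overline{\Omega_{r'}}$.

If $r'\ne r$ somewhere on $\Omega_r$, Lemma 2 provides $(y,\theta)$ such that $\chi_\pm(y,\theta)$ lie on different orbits of $\Phi'$. Use the test seminorm of $(r',g')$ with $M>q+5$. By (10) and Lemma 5(a), it satisfies (12) with $b=3$ for all large $\lambda$. This contradicts Step 1 and proves part 1.

By Lemma 1(a), we now have $\Omega_{r'}=\Omega_r$. Thus $G'=G_{r,g'}$ on $H^0_\Omega$, which proves part 3.

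*Step 3. The profile.*

Let $r$ be nonconstant on $\Omega_r$, and suppose that $g'\ne g$. If $\nu(g)\ne\nu(g')$, put $\alpha=0$. Otherwise choose $\alpha$ so that the leading terms of $g$ and $\alpha g'$ at the rim agree. The function $\gamma=g-\alpha g'$ is nonzero, because $g$ and $g'$ are distinct densities. In both cases $\nu(\gamma)\ne\nu(g')$.

Use the test seminorm of $(r,g')$, with $b>\nu(\gamma)$ and $M>b+q+2$. Since $G=G_{r,\gamma}+\alpha G_{r,g'}$, Lemma 5(b) and (10) show that $(r,g')$ is separated. This again contradicts Step 1. □

Theorem 2 follows from a quantitative form of Theorem 1.

**Lemma 7.** *Under the assumptions of Theorem 2, almost every $f$ has the following properties for every $B<\infty$. Let $(r',g')\in\mathcal R\times\mathcal G$, let $f'\in H^s_\Omega$ with $\|f'\|_s\le B$, and put $\delta=\|G'f'-Gf\|_0$ and $\tau=\tau(r',g')$.*

*(a) $\tau+d(f',f)\to0$ as $\delta\to0$, uniformly over such triples.*

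*(b) If $\mathcal G$ has finite-dimensional span, then $\tau\le C_\epsilon\delta^{1-\epsilon}$ for every $\epsilon\in(0,1)$, and $d(f',f)\le C\delta^{s/(s+\nu)}$.*

*Proof.* (a) Any sequence of such triples has a subsequence converging in $\mathcal R\times\mathcal G\times H^0_\Omega$. If $\delta\to0$, the limit has the same blurred image as $(r,g,f)$. Theorem 1 applies to it.

(b) Both errors are bounded. By (a), we may therefore assume that $\delta$ and $\tau$ are small.

*Step 1. Coordinates for the perturbation.*

Two signed profiles of equal degree have a nontrivial linear combination that is zero or has larger degree. So the span of $\mathcal G$ has a basis $g,\gamma_1,\dots,\gamma_I$ with degrees $\nu<\nu_1<\dots<\nu_I$. Write
$$g'-g=\vartheta g+\sum_{i=1}^I\vartheta_i\gamma_i.$$
Put $\vartheta_0=\eta=\sup_{\Omega_r}|r'-r|$ and $\nu_0=\nu-1$. Since $g'-g$ has integral zero, $|\vartheta|\le C\tau$ and $\max_{0\le i\le I}|\vartheta_i|\asymp\tau$.

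Set $b=\nu_I+1$, and fix an integer $K\ge\max\{K_0,16(b+q+3)\}$. Fix a rational $\epsilon>0$ with $2\epsilon(b+q+3)<1/3$. Let $p_\lambda$ be the test seminorm of $(r,g)$ with $M=2/\epsilon$.

We claim that there is a $\rho\in C_c^\infty(B(0,2))$, equal to $r'-r$ on $\Omega_r\cup\Omega_{r'}$, such that

$$\|\rho\|_\infty\le C\eta,\qquad\|\rho\|_{C^K}\le C\eta^{1-\epsilon/10}. \tag{13}$$

If $\eta=0$, take $\rho=0$. Otherwise put $\ell=\eta^{\epsilon/(10K)}$, and let $x\in\Omega_r$. By Lemma 1(a), $B(x,2\ell)\cap\Omega_r$ contains a disc of radius $\ell/4$.

The Taylor polynomial of $r'-r$ at $x$ of degree $\lceil10K/\epsilon\rceil$ has remainder $O(\eta)$ on $B(x,2\ell)$. The polynomial is therefore $O(\eta)$ on the small disc. By rescaling and the equivalence of norms on polynomials, its $j$th derivatives are $O(\eta\ell^{-j})$ on $B(x,2\ell)$. By Taylor's theorem the same holds for $r'-r$ when $j\le K$.

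Multiply $r'-r$ by a cutoff at scale $\ell$ that equals $1$ within distance $\ell$ of $\Omega_r$ and vanishes beyond distance $2\ell$. Since $2\eta<\ell$, Lemma 1(a) shows that the product is the required $\rho$.

Define the linearized change of the blur by
$$H=\rho\,G^{(1)}_{r,g}+G_{r,g'-g}.$$

*Step 2. A lower bound for $p_\lambda(Hf)$.*

Let $\tau>0$, and put $m_i=|\vartheta_i|\lambda^{-\nu_i}$ for $0\le i\le I$. Given a constant $A>1$, the ratio of two nonzero $m_i$ lies in $[1/A,A]$ only when $\log\lambda$ lies in an interval of length at most $4\log A$. For small $\tau$ we can therefore choose a power of two
$$\lambda\in[\tau^{-\epsilon},\tau^{-2\epsilon}]$$
at which one $m_i$ exceeds $A$ times each of the others. The largest $m_i$ is at least $c\tau\lambda^{-\nu_I}$.

On every packet space, the term of $H$ with index $i$ contributes at most $Cm_i\|v\|_0$ to $p_\lambda(Hv)$. The term $\vartheta G$ contributes at most $C\tau\lambda^{-M}\|v\|_0$.

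On a suitable packet space, the dominant term contributes at least $cm_i\|v\|_0$. For $i\ge1$ this is Lemma 5(b). If $i=0$ dominates, then $\eta\ge c\tau\lambda^{-b}\ge\tau^2$, and (13) gives
$$\lambda^{-1/4}\|\rho\|_{C^K}\le C\eta\,\tau^{\epsilon/4-\epsilon/5}=o(\eta).$$
The assertion then follows from Lemmas 5(c) and 1(b). Taking $A$ large, we conclude that $p_\lambda(Hv)\ge\tau\lambda^{-b}\|v\|_0$ on some packet space.

For each $\lambda$, consider all the operators $H/\tau$ arising from pairs $(r',g')$ for which this $\lambda$ was chosen. This set is nonrandom. We have $\|\rho/\tau\|_{C^K}\le C\lambda$, and $(g'-g)/\tau$ lies in a bounded finite-dimensional set. So the set contains a $\lambda^{-b-q-2}$-net, in the norm of operators from $H^0_\Omega$ to $L^2$, with at most $\exp(C\lambda^{1/8})$ members.

Apply Lemma 6 to the seminorms $p_\lambda(H\,\cdot)/\tau$ of the members, and pass to the whole set using (10). Almost surely, for all pairs with $\tau$ small enough,

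$$p_\lambda(Hf)\ge\tfrac12\tau\lambda^{-b-q-1}\ge\tfrac12\tau^{1+2\epsilon(b+q+1)}. \tag{14}$$

*Step 3. An upper bound for $p_\lambda(Hf)$.*

Let $r_t=r+t(r'-r)$. Taylor's formula gives
$$G'-G=\rho\int_0^1G^{(1)}_{r_t,g'}\,dt+G_{r,g'-g},$$
$$G'-G-H=\rho^2\int_0^1(1-t)G^{(2)}_{r_t,g}\,dt+\rho\int_0^1G^{(1)}_{r_t,g'-g}\,dt.$$
These identities hold on $C_c^\infty(\Omega)$, because all the integrands vanish off $\Omega_r\cup\Omega_{r'}$. They extend to $H^0_\Omega$ by density. From (7), (13) and $\nu\ge3/2$ we obtain

$$\begin{aligned}\|(G'-G)v\|_0&\le C\tau\|v\|_{1-\nu},\\ \|(G'-G)v\|_{1/2}&\le C\tau^{1-\epsilon}\|v\|_0,\\ \|(G'-G-H)v\|_{-1}&\le C\tau^{4/3}\|v\|_0.\end{aligned} \tag{15}$$

In bounding $\tau$ we may assume that $\delta<\tau$. Let $u=f'-f$. Then
$$\|Gu\|_0\le\delta+\|(G'-G)f'\|_0\le C\tau,$$
so Lemma 3(b) gives $\|u^\perp\|_{-\nu}\le C\tau$. Interpolating with $\|u^\perp\|_0\le C$ gives $\|u^\perp\|_{1-\nu}\le C\tau^{1/3}$. Hence $\|(G'-G)u^\perp\|_0\le C\tau^{4/3}$.

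The function $u-u^\perp$ lies in a bounded subset of $\mathcal K$, so $(G'-G)(u-u^\perp)$ is bounded in $H^{2M}$. Now apply (10) and (15) to
$$Hf=(G'f'-Gf)-Gu-(G'-G)u-(G'-G-H)f.$$
This gives
$$p_\lambda(Hf)\le C(\delta+\lambda^{-M}+\lambda^2\tau^{4/3})\le C(\delta+\tau^{4/3-4\epsilon}).$$
By the choice of $\epsilon$, the last term is negligible compared with (14). Hence $\tau^{1+2\epsilon(b+q+1)}\le C\delta$. Since $\epsilon$ can be arbitrarily small, the bound on $\tau$ follows.

*Step 4. The image.*

By Lemma 3(b),
$$d(f',f)\le C\|G'f'-Gf\|_\nu+C\|(G'-G)f'\|_\nu.$$
Both functions on the right are bounded in $H^{s+\nu}$. Interpolate the first with its $L^2$ norm, and the second with its $H^{1/2}$ bound in (15). This yields
$$d(f',f)\le C\delta^{s/(s+\nu)}+C\tau^{(1-\epsilon)s/(s+\nu-1/2)}.$$
For small $\epsilon$, the bound on $\tau$ makes the second term $O(\delta^{s/(s+\nu)})$. □

***Proof of Theorem 2.*** Condition on an $f$ for which Lemma 7 holds. The function $h=Gf$ belongs to $H^{s+\nu}$ and has compact support in the interior of $D$.

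Let $k$ be the degree of $\widehat h$. Its integrated variance is $O(k^2/n^2)$, and its squared truncation bias is $O(k^{-2(s+\nu)})$. Because $s+\nu>1$, the Cauchy–Schwarz inequality bounds the squared aliasing error by $O(n^{-2(s+\nu)})$. Thus $\|\widehat h-h\|_{L^2(D)}=O_P(\delta_n)$.

Comparing the value of (3) at the estimator with its value at $(r,g,f)$ gives
$$\|\widehat f\|_s=O_P(1),\qquad\|G_{\widehat r,\widehat g}\widehat f-Gf\|_0=O_P(\delta_n).$$
Both parts now follow from Lemma 7, since $\delta_n^{s/(s+\nu)}=n^{-s/(s+\nu+1)}$. □

***Proof of Proposition 1.*** Let $c_*$ be the infimum in (4). Along a chain, put
$$r_j=r(x_j),\quad c_j=r_j-x_j\cdot\nabla r(x_j),\quad t_j=x_j\cdot\theta_j+r_j,\quad P_j=|x_j|^2-r_j^2.$$
The first relation in (2) gives $P_{j+1}-P_j=2(r_j+r_{j+1})t_j$. Taking the inner product of the second with $x_j$ shows that $t_j-c_j$ and $t_{j-1}+c_j$ have the same sign. Hence $t_{j-1}\ge-c_*$ implies $t_j\ge c_*$.

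Apart from at most one step, $P_j$ therefore first decreases and then increases, each time by at least $4c_*\inf r$. Since $P_j\ge-1$, the conditions $P_0\le R^2$ and $P_j\le R^2$ bound $|j|$. This is (C3).

Now let $g\propto(1-|u|^2)^\mu$ on the unit disc, and let $v\in\mathcal K$ be real. By Lemma 3, $v$ is smooth. Since $\widehat g(\xi)\propto|\xi|^{-\mu-1}J_{\mu+1}(|\xi|)$, the function $W(x,t)=\int g(u)v(x-tu)\,du$ solves
$$W_{tt}+(2\nu/t)W_t=\Delta W,\qquad W(x,r(x))=0.$$
We use the classical Rellich–Morawetz dilation multiplier. Put
$$X=tW_t+x\cdot\nabla W+(\nu+\tfrac12)W,\qquad Y=W_t^2-|\nabla W|^2.$$
Direct differentiation gives
$$\partial_t\{t^{2\nu}(XW_t-tY/2)\}=\operatorname{div}\{t^{2\nu}(X\nabla W+xY/2)\}.$$
Integrate over $0<t<r(x)$. On the upper boundary, $W=0$ and $\nabla W=-W_t\nabla r$. We obtain
$$\int r^{2\nu}(r-x\cdot\nabla r)(1-|\nabla r|^2)\,W_t(x,r(x))^2\,dx=0.$$
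By (4), all first derivatives of $W$ vanish on the graph of $r$.

Next integrate the inequality $\partial_t(W_t^2+|\nabla W|^2)\le2\operatorname{div}(W_t\nabla W)$ over $r(x)<t<1$. This gives $W(\cdot,1)=g*v=0$. Since $\widehat g\ne0$ almost everywhere, $v=0$. □

***Proof of Proposition 2.*** Let $f_1$ be a standard Gaussian series in an orthonormal basis of $H^{s+2}_\Omega$. It satisfies (C4). It lies in $H^s_\Omega$ because the embedding of $H^{s+2}_\Omega$ is Hilbert–Schmidt. Adding an independent Gaussian element preserves (C4). Below, the $\zeta$'s are independent standard normal variables.

*Part 1.* Take sufficiently smooth, compactly supported orthonormal wavelets. Let $\varphi_{jk}$ be those of level $j$ that are supported in $\Omega$. For large $j$, their number is of order $4^j$. Put
$$F_j=2^{-j(s+1)}\sum_k\zeta_{jk}\varphi_{jk},$$
so that $E\|F_j\|_s^2\le C$. Choose $j$ with $2^j\asymp n^{1/(s+\nu+1)}$. For $v$ in the span of level $j$, Sobolev's inequality on each pixel cell gives
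$$\sum_{\text{pixels }x}|Gv(x)|^2\le Cn^2\big(\|Gv\|_0^2+n^{-4}\|Gv\|_2^2\big)\le C2^{2j(s+1)}\|v\|_0^2.$$

Let $f=aF_j$ plus a known function, where $0<a\le1$. By the last display, the posterior covariance of the level-$j$ coefficients is at least $ca^22^{-2j(s+1)}$ times the identity. Restricting to directions orthogonal to $\mathcal K$ removes a bounded number of dimensions. Anderson's inequality then shows that $d(\widehat f,f)\ge ca2^{-js}$ with probability tending to one.

For the first claim, take $f=aF_j$ with $a$ a small constant. This lies in the unit ball with probability tending to one. For the second, take $f=f_1+\sum_iF_i/i$ and reveal every term except the $j$th.

*Part 2.* We adapt the mechanism of Ungar (1954). For $\alpha\in(0.01,0.02)$ and $|x|\le1$, let
$$r(x)=\sqrt{|x|^2+(4\sin\alpha)^{-2}}-\tfrac14\cot\alpha.$$
Extend $r$ by the formula of Subsection 3.1, leaving it unchanged on $|x|\le0.9$. Then (C1) holds.

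Define the stereographic map
$$\omega(y)=\frac{(8y,\ 16|y|^2-1)}{1+16|y|^2}\in S^2,$$
and let $J$ be its Jacobian. Completing the square in $\omega(y)\cdot e>\cos\alpha$, for $e\in S^2$, shows that $\omega$ maps $B(x,t)$ onto a cap of angular radius $\alpha$ when $1/16+|x|^2-t^2=(t/2)\cot\alpha$. This equation holds for $t=r(x)$ when $|x|\le0.9$.

Consider the spherical harmonic $Y_k=\operatorname{Re}(\omega_1+i\omega_2)^k$. By the Funk–Hecke formula, its integral over any such cap is at most $|\Lambda_k(\alpha)|$ in absolute value, where
$$\Lambda_k(\alpha)=2\pi\int_{\cos\alpha}^1P_k(t)\,dt$$
and $P_k$ is the Legendre polynomial. By Legendre's equation, $\Lambda_k(\alpha)=0$ when $\cos\alpha$ is a critical point of $P_k$. These points become dense as $k\to\infty$. Baire's theorem therefore gives an $\alpha$ such that $|\Lambda_k(\alpha)|<e^{-k}$ for all $k$ in an infinite set $\mathcal I$.

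Multiply $J\cdot(Y_k\circ\omega)$ by a fixed cutoff in $C_c^\infty(\Omega)$ that equals $1$ near the circle $|y|=1/4$. The product has $L^2$ norm of order $k^{-1/4}$. Let $v_k$ be the product normalized in $L^2$. Then $\|v_k\|_s\le Ck^s$, and $v_k\to0$ weakly. Away from the circle, $Y_k\circ\omega$ is exponentially small. Hence there is a $c_1>0$ such that
$$\|Gv_k\|_\infty\le Ce^{-c_1k},\qquad k\in\mathcal I.$$

Take $f=f_1+\sum_{k\in\mathcal I}k^{-s-1}\zeta_kv_k$, and let $n=\lfloor e^{c_1k/2}\rfloor$ with $k\in\mathcal I$. Reveal everything except $\zeta_k$. The Fisher information about $\zeta_k$ is at most $Cn^2e^{-2c_1k}$, which tends to zero. So the posterior law of $\zeta_k$ is normal with variance tending to one.

By weak convergence, the distance from $v_k$ to any fixed finite-dimensional space also tends to one. For large $k\in\mathcal I$, the error therefore exceeds $ck^{-s-1}\asymp(\log n)^{-s-1}$ with probability at least $1/2$. □
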